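# Tag Propagation Takes Exact Coarse Correlated Equilibria of Multi-Stage Flow Tracking Games from EXP-Hard to Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the flow tracking game of Moothedath et al., an adversary visits $M$ destination sets in order on a graph with $N$ nodes, while a defender pays to inspect flows. In their model a tag carries no information from one node to the next. We show that this feature decides the complexity of the game. Without propagation, computing an exact Nash or coarse correlated equilibrium is EXP-hard, already for two stages on an acyclic graph. If each flow carries a hidden counter as its tag, an exact coarse correlated equilibrium can be computed in polynomial time for all graphs, stage counts and payoffs. So can a Nash equilibrium, when the players' rewards and penalties are proportional. For bounded stakes, the counter has $\log_2(NM)+O(1)$ bits, and $\log_2\log(1/\epsilon)+O(1)$ bits give error $\epsilon$. The latter bound is optimal for stationary policies up to an additive constant. For general payoffs, Nash equilibria remain PPAD-hard. We assume that inspections are error-free and that each node is charged for its worst-case inspection rate. The cost of carrying a tag is measured separately, by its length.

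## 1. Introduction

Dynamic Information Flow Tracking (DIFT) attaches tags to suspicious flows, propagates the tags, and inspects flows at selected traps. Inspection is expensive, and an Advanced Persistent Threat (APT) chooses its route to avoid it. Moothedath et al. [1] modeled this conflict as a nonzero-sum game in which the adversary earns a reward for each stage it completes and may drop out at any time. They analyzed one stage through a minimum cut. For several stages they computed only an approximate *local* correlated equilibrium, which resists changes of a decision at a single node.

In the formal model of [1], detection requires a tag, a trap and the security rules to be active at the same node. Nothing that a node does depends on what happened upstream. The nodes therefore cannot tell whether a flow has been inspected already, or how much risk it has run.

Our objective is to find out whether global equilibria of the multi-stage game can be computed, and what propagation contributes. We study games $\Gamma_K$ in which a tag takes $K$ values. The game of [1], with mixed strategies, corresponds to $\Gamma_1$. Throughout, inspections are error-free, the adversary can neither read nor alter tags, and a node is charged for its largest inspection probability over all routes. Our contributions are as follows.

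- **With propagation the game is tractable.** We compute in polynomial time an exact correlated equilibrium in the global sense defined in [1], usually called a coarse correlated equilibrium. For proportional payoffs it is a Nash equilibrium. It uses stationary policies with $\lceil NM/\sigma\rceil$ tag values, where $\sigma\ge e^{-\text{total reward}/\text{penalty}}$ depends only on the adversary's payoffs (Theorem 6.1).
- **Without propagation it is provably intractable.** Deciding whether the value of $\Gamma_1$ is at most a given number is EXP-complete for two stages, acyclic graphs and fixed payoffs. Exact equilibria therefore require time $2^{|I|^{\Omega(1)}}$ on inputs $I$, with no complexity assumption (Theorem 7.1). For two stages, one propagated bit and a secret seed already restore polynomial time (Proposition 6.3).
- **We determine the tag length.** For bounded stakes, stationary policies need $\log_2\log(1/\epsilon)\pm O(1)$ bits in the worst case to come within $\epsilon$ of the optimal defense. The upper bound does not depend on $N$ or $M$ (Corollary 8.2).
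- **Some restriction is needed for Nash equilibria.** With general payoffs and an unbounded number of stages, finding one is PPAD-hard even with unlimited tags (Theorem 8.3).

### Related Work

Later work on DIFT games treats inspection errors through minimum cuts [2]. The learning algorithm of [3] has an asymptotic guarantee and lets the defender's policy depend on the stage.

Single-stage path inspection games go back to Washburn and Wood [4]. Dahan, Amin and Jaillet [5] and Matuschke [6], [7] solve such games by turning inspection marginals into a random set of inspected locations. Matuschke shows that this step is NP-hard for general set systems [6]. He also shows that detection probabilities can be made additive, for all marginals, only on balanced hypergraphs [7]. Tags avoid this obstruction because the inspected set may depend on the route.

The lower bounds we know for related graph security games are NP-hardness results [8], [9]. EXP-hardness is known when payoffs are given by arbitrary circuits or formulas [10]–[12]. We borrow the use of computation tableaux from that literature, and the coloring gadget from [18].

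Several other tools are borrowed. Our counter is a finite-state form of Madow's systematic sampling [13]. The cSamp system [14] uses identifiers of known routes to make monitoring coverage additive. Our algorithm adapts the "ellipsoid against hope" method [15]–[17]. Section 8 uses an extrapolation bound in the manner of Turán [19] and the idea of imitation games [20].

### Organization of the Paper

Section 2 fixes notation. Sections 3 and 4 define the game and its equilibria, and Section 5 treats best responses. Section 6 solves the game with propagation. Section 7 proves hardness without it. Section 8 gives the limits of the positive result, and Section 9 concludes.

## 2. Preliminaries

### A. Information Flow Graph

The system is a directed graph $\mathcal G=(V,E)$ with $N$ nodes, all reachable from a set $\lambda$ of entry points. The destination sets are $D_1,\dots,D_M\subseteq V$, and consecutive ones are disjoint.

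A flow follows a finite walk $\omega=(v_1,\dots,v_{|\omega|})$ with $v_1\in\lambda$. The empty walk is allowed. Put $t_0=0$, and let $t_j$ be the first $t>t_{j-1}$ with $v_t\in D_j$. The walk completes $k=k(\omega)$ stages, where $k$ is the largest index for which $t_k$ exists.

A walk is *lean* if $|\omega|=t_k$ and no node occurs twice within one interval $(t_{j-1},t_j]$. A lean walk has at most $NM$ steps. Deleting trailing steps and cycles within stages makes any walk lean, without changing $k$.

### B. Results Used

**Ellipsoid method** [21, Ch. 6]. Suppose a polyhedron is defined by inequalities of encoding length at most $\varphi$ and is given by a separation oracle. Its emptiness can be decided in oracle time polynomial in $\varphi$ and the dimension. If it is a nonempty polytope, a vertex maximizing a given linear function can be found in oracle-polynomial time.

**Symmetric equilibria.** Given a rational matrix $B\in[0,1]^{n\times n}$, it is PPAD-hard to find a probability vector $p$ supported on $\arg\max_i(Bp)_i$. This follows from [22] by the standard symmetrization of bimatrix games.

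## 3. Problem Formulation: Game Model

### A. Strategies of the Players

The adversary chooses a walk. Its flow is detected if it is ever inspected.

Each flow carries its own tag in $\{0,\dots,K-1\}$. A *stationary $K$-tag policy* specifies the distribution of the initial tag. For each node and incoming tag, it also specifies a joint distribution of the outgoing tag and the decision to inspect. Fresh randomness is used at every step.

A general *$K$-tag policy* is a finite mixture of stationary ones, selected by a secret seed. The defender chooses a $K$-tag policy in $\Gamma_K$, and a policy with any finite $K$ in $\Gamma_\infty$.

As in [1], the defender knows the volume of benign traffic at each node. We assume nothing about the routes of this traffic, and define the *load* of a policy $\pi$ at $v$ by

$$x_v(\pi)=\sup_{\omega,\,t:\ v_t=v}\Pr[\text{a flow on }\omega\text{ is inspected at step }t].$$

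Thus the defender cannot save cost by assuming that benign flows avoid attack routes. Load vectors lie in $X=[0,1]^V$.

### B. Payoffs to the Players

Completing stage $j$ undetected gives the adversary $a_j\ge0$ and costs the defender $b_j\ge 0$. Detection costs the adversary $\alpha_A>0$ and gives the defender $\alpha_D>0$. A unit of load at $v$ costs $c_v>0$. All data are rational.

Let $q(t)$ be the probability that no inspection occurs in the first $t$ steps of $\omega$. Then

$$U_A(\pi,\omega)=\sum_{j\le k}a_jq(t_j)-\alpha_A\bigl(1-q(|\omega|)\bigr),\tag{1}$$

$$U_D(\pi,\omega)=-c\cdot x(\pi)-\sum_{j\le k}b_jq(t_j)+\alpha_D\bigl(1-q(|\omega|)\bigr).\tag{2}$$

For $K=1$ these are the payoffs of [1], with $c_v$ the total cost of the tag, trap and rules at $v$. We operate these switches together. Operating them independently is dominated, because the detection probability is the product of their probabilities, while each is paid for separately.

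We use the parameters

$$\sigma=\prod_{j=1}^M\frac{\alpha_A}{\alpha_A+a_j},\qquad R=\max\Bigl\{\alpha_A+\sum_ja_j,\ \alpha_D+\sum_jb_j\Bigr\}.$$

By *bounded stakes* we mean that $1/\sigma$ and $R$ are bounded.

### C. Preliminary Analysis of the Model

For $x\in X$ and a walk $\omega$, put $\ell(t)=\sum_{i\le t}x_{v_i}$. We define two auxiliary pairs of payoffs by substitution in (1) and (2), with $x$ in place of $x(\pi)$:

- the *truncated payoffs* $\bar U_A(x,\omega),\bar U_D(x,\omega)$ use $q(t)=(1-\ell(t))_+$;
- the *linear payoffs* $u_A(x,\omega),u_D(x,\omega)$ use $q(t)=1-\ell(t)$, and are affine in $x$.

**Lemma 3.1.** *If $x(\pi)\le x$, then $q(t)-1+\ell(t)$ is nonnegative and nondecreasing in $t$. In particular, if it vanishes at the last step, it vanishes at every step. For $x=x(\pi)$ we have $U_A\ge\bar U_A\ge u_A$ and $U_D\le\bar U_D\le u_D$.*

*Proof.* We have $q(0)=1$, $q\ge0$ and $q(t-1)-q(t)\le x_{v_t}$. Expression (1) is nondecreasing in the values of $q$, and (2) is nonincreasing in them. ∎

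The next lemma says that an adversary who stops optimally survives with probability at least $\sigma$.

**Lemma 3.2.** *Let $q_0=1$, let $q_1,\dots,q_k$ be real numbers, and put $\phi_i=\sum_{j\le i}a_jq_j-\alpha_A(1-q_i)$. If $\phi_k\ge\phi_i$ for all $0\le i\le k$, then $q_k\ge\sigma$.*

*Proof.* Put $r_i=q_k+\sum_{i<j\le k}a_jq_j/\alpha_A$. The hypothesis says that $q_i\le r_i$. Hence $r_{i-1}=r_i+a_iq_i/\alpha_A\le(1+a_i/\alpha_A)r_i$. This gives $1\le r_0\le q_k\prod_{j\le k}(1+a_j/\alpha_A)$. ∎

## 4. Game Model: Solution Concept

**Definition 4.1.** A finitely supported distribution of pairs $(\pi,\omega)$ is an *$\epsilon$-correlated equilibrium* if, for every policy $\pi'$ of the game and every walk $\omega'$,

$$\mathbb E\,U_D(\pi,\omega)\ge\mathbb E\,U_D(\pi',\omega)-\epsilon,\qquad \mathbb E\,U_A(\pi,\omega)\ge\mathbb E\,U_A(\pi,\omega')-\epsilon.$$

It is an *$\epsilon$-Nash equilibrium* if, in addition, $\pi$ and $\omega$ are independent. It is *exact* if $\epsilon=0$. Computing an equilibrium means listing its support and probabilities.

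We follow [1] in omitting the word "coarse". An equilibrium of $\Gamma_\infty$ that uses only $K$-tag policies is also an equilibrium of $\Gamma_K$.

Payoffs are *proportional* if $(a,\alpha_A)$ is a positive multiple of $(b,\alpha_D)$. They are *equal* if these vectors coincide, as in the experiments of [1]. For equal payoffs, define the defender's loss and the value by

$$\mathcal L(\pi,\omega)=-U_D=c\cdot x(\pi)+U_A,\qquad \mathrm{val}_K=\inf_{\pi\text{ in }\Gamma_K}\ \sup_\omega\mathcal L(\pi,\omega).$$

**Lemma 4.2.** *Assume equal payoffs. Given an $\epsilon$-correlated equilibrium of $\Gamma_K$, let $\bar\pi$ be the policy whose seed selects $\pi$ with its marginal probability. Then*

$$\mathrm{val}_K-\epsilon\le\sup_{\omega'}\mathcal L(\bar\pi,\omega')-\epsilon\le\mathbb E\,\mathcal L(\pi,\omega)\le\mathrm{val}_K+\epsilon.$$

*Proof.* The first inequality is the definition of the value. The second follows from the adversary's condition and $x(\bar\pi)\le\mathbb E\,x(\pi)$. The third follows from the defender's condition. ∎

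## 5. Best Response of the Players

### A. Best Response for the Adversary

Let $u^*(x)=\max_\omega u_A(x,\omega)$, and let $\mathrm{BR}(x)$ be the set of lean maximizers.

**Lemma 5.1.** *For $x\in X$, the set $\mathrm{BR}(x)$ is nonempty, and its members satisfy $\ell(|\omega|)\le1-\sigma$. Moreover, $\bar U_A(x,\omega)\le u^*(x)$ for all $\omega$. For rational $x$, a member of $\mathrm{BR}(x)$ can be found in polynomial time.*

*Proof.* Making a walk lean lowers neither $u_A$ nor $\bar U_A$. Both therefore attain their maxima on the finite set of lean walks. By Lemma 3.2, a lean maximizer of either function has $\ell(|\omega|)\le1-\sigma$. On such a walk the two functions agree.

For the algorithm, fix $k\ge1$ and form a graph on the pairs $(v,j)$ with $j\le k$. An edge $(v,v')$ leads from $(v,j)$ to $(v',j+1)$ if $v\in D_j$, and to $(v',j)$ otherwise. Give $(v,j)$ the weight $x_v(\alpha_A+a_j+\dots+a_k)$. Lean walks with $k$ stages correspond to simple paths from $\lambda\times\{1\}$ to $D_k\times\{k\}$. The payoff $u_A$ equals $\sum_{j\le k}a_j$ minus the weight of the path. Compute a shortest path for every $k$, and compare the results with the empty walk. ∎

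### B. Best Response for the Defender

By Lemma 3.1, no policy with loads $x$ gives the defender more than $u_D(x,\omega)$. We show that a counter nearly attains this bound on the walks that matter.

**Definition 5.2.** The *clock* $C_K(x)$ is the following stationary policy. The initial tag is uniform. Node $v$ draws $\Delta\in\{\lfloor Kx_v\rfloor,\lceil Kx_v\rceil\}$ with mean $Kx_v$. On incoming tag $z$, it inspects if $z+\Delta\ge K$, and it passes on the tag $(z+\Delta)\bmod K$.

The tag is uniform after every step of every walk. Since $\Delta\le K$, the load vector of $C_K(x)$ is exactly $x$. Put

$$\eta_K=\begin{cases}0,&K\ge NM/\sigma,\\[2pt] \min\bigl\{1/(2\sqrt K),\ e^{-K\sigma^2/8}\bigr\},&\text{otherwise.}\end{cases}$$

**Lemma 5.3.** *Under $C_K(x)$, every walk satisfies $0\le q(t)-(1-\ell(t))_+\le1/(2\sqrt K)$ for all $t$. If the walk is lean and $q(|\omega|)\ge\sigma$, the upper bound can be replaced by $\eta_K$.*

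*Proof.* The lower bound is Lemma 3.1. Let $S=S_t$ be the sum of the first $t$ increments. It is a sum of independent Bernoulli variables, some of them constant, with mean $K\ell$, where $\ell=\ell(t)$. No inspection occurs exactly when the initial tag plus $S$ is below $K$. Hence

$$q(t)=\mathbb E(1-S/K)_+=1-\ell+\mathbb E(S/K-1)_+.\tag{3}$$

If $\ell\le1$, then

$$\mathbb E(S/K-1)_+\le\mathbb E(S/K-\ell)_+=\tfrac12\mathbb E|S/K-\ell|\le\frac1{2\sqrt K},$$

because $\operatorname{Var}S\le K$. If $\ell>1$, lower the means of the Bernoulli variables until $\mathbb ES=K$. This can only increase $\mathbb E(1-S/K)_+$, so the bound for $\ell=1$ applies.

Now let the walk be lean, with $q(|\omega|)\ge\sigma$. By (3), the smallest possible value of $S_{|\omega|}$ is at most $K(1-\sigma)$. Its largest possible value exceeds the smallest by at most $|\omega|\le NM$. If $K\ge NM/\sigma$, we get $S_t\le K$ surely, and the error in (3) is zero.

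It remains to prove the exponential bound. For $K<\sigma^{-2}$ this bound exceeds $1/2$, and there is nothing to prove. For $K\ge\sigma^{-2}$, the first part gives $\ell\le\ell(|\omega|)\le\theta:=1-\sigma/2$. Each Bernoulli summand $\xi$ satisfies

$$\mathbb E[\xi\mathbf 1_{S>K}]=\mathbb E\xi\cdot\Pr[S-\xi\ge K]\le\mathbb E\xi\cdot\Pr[S\ge K].$$

Summing over $\xi$ gives $\mathbb E(S/K-1)_+\le\Pr[S\ge K]$. Finally, Markov's inequality gives

$$\Pr[S\ge K]\le\theta^K\,\mathbb E\,\theta^{-S}\le(\theta e^{1-\theta})^K\le e^{-K(1-\theta)^2/2}=e^{-K\sigma^2/8}.\qquad∎$$

We say that $\pi$ *realizes $x$ with error $\epsilon$* if both of the following hold:

1. $U_A(\pi,\omega')\le u^*(x)+\epsilon$ for every walk $\omega'$;
2. $U_A(\pi,\omega)\ge u^*(x)$ and $U_D(\pi,\omega)\ge u_D(x,\omega)-\epsilon$ for every $\omega\in\mathrm{BR}(x)$.

**Proposition 5.4.** *The clock $C_K(x)$ realizes $x$ with error $R\eta_K$.*

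*Proof.* By (3), deleting steps does not lower survival probabilities. So $U_A(C_K(x),\cdot)$ has a lean maximizer $\omega'$, and $q(|\omega'|)\ge\sigma$ by Lemma 3.2. Lemmas 5.3 and 5.1 give

$$U_A(C_K(x),\omega')\le\bar U_A(x,\omega')+R\eta_K\le u^*(x)+R\eta_K.$$

For $\omega\in\mathrm{BR}(x)$ we have $q(|\omega|)\ge1-\ell(|\omega|)\ge\sigma$. Lemma 5.3 then gives $0\le q(t)-(1-\ell(t))\le\eta_K$ for all $t$, which proves property 2. ∎

## 6. Results: Solution to the Multi-Stage Game with Tag Propagation

**Theorem 6.1.** *There is a polynomial-time algorithm that, for every instance, computes probabilities $\mu_i$, vectors $x^i\in X$ and walks $\omega^i$ with the following property. For every $K\ge1$, playing $(C_K(x^i),\omega^i)$ with probability $\mu_i$ is an $R\eta_K$-correlated equilibrium of $\Gamma_\infty$, and hence of $\Gamma_K$. In particular, the equilibrium is exact when $K\ge NM/\sigma$.*

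*If the payoffs are proportional, all $x^i$ can be taken equal, so that the distribution is an $R\eta_K$-Nash equilibrium.*

A correlated equilibrium for the linear payoffs alone would not be enough, since those payoffs can understate what a deviating adversary earns. We need each recommended walk to be a best response to the load vector recommended with it. The following lemma achieves this.

**Lemma 6.2.** *In polynomial time one can find probabilities $\mu_i>0$, vectors $x^i\in X$ and walks $\omega^i\in\mathrm{BR}(x^i)$ such that*

$$\sum_i\mu_iu_D(x^i,\omega^i)\ge\sum_i\mu_iu_D(y,\omega^i)\qquad\text{for all }y\in X.\tag{4}$$

*Proof.* For a lean walk $\omega$, let $g(\omega)$ be the gradient of $u_D(\cdot,\omega)$, and put $X_\omega=\{x\in X:\omega\in\mathrm{BR}(x)\}$. The polytope $X_\omega$ is defined by inequalities of polynomial encoding length, and Lemma 5.1 supplies a separation oracle. When $X_\omega\ne\emptyset$, we can therefore compute a vertex $x^\omega$ that maximizes $g(\omega)\cdot x$ over $X_\omega$. Its encoding length is polynomial in that of the instance.

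Consider the system, in variables $(y,z)$,

$$0\le y_v\le z\quad(v\in V),\qquad g(\omega)\cdot(y-zx^\omega)\ge1\quad(\omega\text{ lean},\ X_\omega\neq\emptyset).\tag{5}$$

For any rational point we find a violated inequality as follows.

> 1. If some inequality $0\le y_v\le z$ fails, return it.
> 2. Otherwise write $y=zx$ with $x\in X$, taking $x=0$ if $z=0$.
> 3. Compute $\omega\in\mathrm{BR}(x)$ and $x^\omega$, and return the inequality of $\omega$.

The last inequality is violated because $x\in X_\omega$ implies $z\,g(\omega)\cdot(x-x^\omega)\le0$.

Run the ellipsoid method with this oracle. It declares (5) empty after polynomially many queries. Let $\omega^1,\omega^2,\dots$ be the walks returned, and put $x^i=x^{\omega^i}$. The same run is valid for the subsystem of (5) that keeps only these walks, so that subsystem is empty too.

If some $y\in X$ had $g(\omega^i)\cdot(y-x^i)>0$ for all $i$, a large multiple of $(y,1)$ would satisfy the subsystem. Therefore $\max_{y\in X}\min_ig(\omega^i)\cdot(y-x^i)\le0$. By the minimax theorem, some probability vector $\mu$ satisfies (4). Condition (4) is equivalent to

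$$\sum_v\Bigl(\sum_i\mu_ig_v(\omega^i)\Bigr)_+\le\sum_i\mu_i\,g(\omega^i)\cdot x^i,$$

so $\mu$ can be found by a linear program of polynomial size. Discard the indices with $\mu_i=0$. ∎

*Proof of Theorem 6.1.* Take the output of Lemma 6.2, and let $\pi^i$ realize $x^i$ with error $\epsilon$. Against each $\pi^i$, the walk $\omega^i$ is within $\epsilon$ of optimal. This gives the adversary's condition. For any policy $\pi'$, with any number of tags, Lemma 3.1 and (4) give

$$\sum_i\mu_iU_D(\pi',\omega^i)\le\sum_i\mu_iu_D(x(\pi'),\omega^i)\le\sum_i\mu_iu_D(x^i,\omega^i)\le\sum_i\mu_iU_D(\pi^i,\omega^i)+\epsilon.$$

The first claim now follows from Proposition 5.4.

Suppose that the payoffs are proportional. Then $h=-u_D$ equals $c\cdot x$ plus a positive multiple of $u_A$. With $\bar x=\sum_i\mu_ix^i$, we have

$$\min_{y\in X}\sum_i\mu_ih(y,\omega^i)\ \ge\ \sum_i\mu_ih(x^i,\omega^i)\ \ge\ \max_\omega h(\bar x,\omega)\ \ge\ \sum_i\mu_ih(\bar x,\omega^i).$$

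The first inequality is (4). The second holds because $\omega^i\in\mathrm{BR}(x^i)$ and $h$ is affine in $x$. The last term is at least the first, so equality holds throughout. Hence every $\omega^i$ lies in $\mathrm{BR}(\bar x)$, and (4) holds with every $x^i$ replaced by $\bar x$. ∎

For the rewards $(100,200,500,1200)$ and penalty $2000$ used in [1], we have $1/\sigma=2.31$. Thus 9-bit tags suffice for an exact Nash equilibrium on a graph of 30 nodes, the size of the pruned graph in [1]. At its unpruned size of about 132,000 nodes, 21 bits suffice.

For two stages, a secret seed reduces the tag to one bit. The construction applies the usual rounding by distance thresholds from both ends of the attack.

**Proposition 6.3.** *If $M=2$, every rational $x\in X$ is realized with error $0$ by a $2$-tag policy computable in polynomial time. Hence an exact correlated equilibrium of $\Gamma_2$ can be computed in polynomial time, and so can an exact Nash equilibrium for proportional payoffs.*

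*Proof.* The tag records whether the flow has already visited $D_1$. Let $d(v)$ be the least total $x$-weight of the nodes preceding $v$, over walks from $\lambda$ on which none of those nodes lies in $D_1$. Let $e(v)$ be the least total weight of the nodes following $v$ on a path from $v$ to $D_2$. An infinite distance gives an empty interval below.

Draw a seed $\zeta$ uniformly from $[0,1)$.

- On incoming tag $0$, node $v$ inspects if $\zeta\in[d(v),d(v)+x_v)$.
- On incoming tag $1$, node $v$ inspects if $1-\zeta\in[e(v),e(v)+x_v)$.

This is a mixture of $O(N)$ stationary policies. The tag does not depend on the seed, so the loads are at most $x$.

Suppose a walk completes stage 1 at $w$. During that stage, $d(v_1)=0$ and $d(v_{i+1})\le d(v_i)+x_{v_i}$. The intervals of stage 1 therefore cover $[0,d(w)+x_w)$. If stage 2 is completed, the same argument run backwards shows that its intervals cover $[0,e(w))$. Thus

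$$q(t_1)\le(1-d(w)-x_w)_+,\qquad q(t_2)\le(1-d(w)-x_w-e(w))_+.$$

The right sides are the truncated survival probabilities of a walk made of shortest pieces through $w$. Lemma 5.1 gives $U_A\le u^*(x)$. A walk that completes no stage earns at most $0\le u^*(x)$.

For $\omega\in\mathrm{BR}(x)$, Lemma 3.1 gives $q\ge1-\ell$, so $U_A=u^*(x)$. Since $\alpha_A>0$, we must have $q=1-\ell$ at the last step, and hence at all steps. Therefore $U_D\ge u_D(x,\omega)$. The proof of Theorem 6.1 now applies with $\epsilon=0$. ∎

## 7. Results: Hardness of the Game without Tag Propagation

**Theorem 7.1.** *Consider acyclic graphs with $M=2$, $a=b=(1,2)$ and $\alpha_A=\alpha_D=2$. Deciding whether $\mathrm{val}_1\le3/2$ is EXP-complete. Consequently, for some $\delta>0$, no deterministic algorithm computes an exact correlated or Nash equilibrium of $\Gamma_1$ on these instances in time $O(2^{|I|^\delta})$, where $|I|$ is the input length.*

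We reduce from the following problem, which we call SPREAD. The input is a Boolean circuit with outputs $\mathrm{ok}$ and $P^i_{l,\beta}$, where $i$ ranges over a list of *tests*, $1\le l\le n$, and $\beta\in\{0,1\}$. The question is whether some distribution $\nu$ on circuit inputs with $\mathrm{ok}=1$ satisfies

$$\nu\bigl(P^i_{1,y_1}=\dots=P^i_{n,y_n}=1\bigr)\le\tfrac15\qquad\text{for all }i\text{ and all }y\in\{0,1\}^n.\tag{6}$$

**Lemma 7.2.** *SPREAD is EXP-hard.*

*Proof.* Fix a language in EXP and an input. The standard computation tableau is a $T\times T$ array over a fixed alphabet $\Sigma$, where $T^2=2^n$ and $n$ is polynomial in the input length. Columns are indexed modulo $T$. Each entry of row $0$ is computable in polynomial time. Entry $(t+1,p)$ is a fixed function $F$ of entries $(t,p-1),(t,p),(t,p+1)$. The input is accepted exactly when entry $(T-1,0)$ is a symbol $\mathrm{acc}$. We identify the cells with $\{0,1\}^n$.

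A *window* $(t,p,s_{-1},s_0,s_1)$ claims that cell $(t,p+d)$ holds $s_d$ for each $d$. It is *admissible* if its claims are true whenever $t=0$, and $s_0=\mathrm{acc}$ whenever $(t,p)=(T-1,0)$.

We define partial maps from windows to cells. The map $g_0$ returns $(t,p)$. For $d\in\{-1,0,1\}$, $s\in\Sigma$ and a parity $e$, put

$$g_{d,s,e}=\begin{cases}(t,p+d),&t\equiv e\text{ and }s_d=s,\\(t+1,p),&t\not\equiv e,\ t<T-1\text{ and }F(s_{-1},s_0,s_1)\ne s.\end{cases}$$

We claim that the input is accepted exactly when some distribution on admissible windows satisfies

$$\Pr[g=y]\le2^{-n}\qquad\text{for each of these maps }g\text{ and each cell }y.\tag{7}$$

If the input is accepted, take the uniform distribution on true windows. For a given cell $y$, the first case of $g_{d,s,e}$ can produce $y$ only if $y$ holds $s$, and the second only if it does not. So $y$ has at most one true preimage.

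Conversely, (7) for $g_0$ gives each position probability exactly $2^{-n}$. The windows in row $0$ are true. Suppose that all supported windows in row $t-1$ are true, and that a supported window at $(t,p)$ falsely claims $s$ for $(t,p+d)$. Then $g_{d,s,t\bmod2}$ sends this window, and all supported windows at $(t-1,p+d)$, to the same cell. This contradicts (7). By induction all supported windows are true, so the input is accepted.

It remains to replace the threshold $2^{-n}$ by $1/5$. Let a circuit input encode a *mode* in $\{1,\dots,5\}$, an admissible window, and an integer $J\in\{1,\dots,n+1\}$. The output $\mathrm{ok}$ checks this format. We require each of the following events to have probability at most $1/5$:

- (a) mode $h$, for each $h$;
- (b) (mode 2 and $J\ne j$) or (mode 3 and $J>j$), for each $1\le j\le n$;
- (c) (mode 2 and $J>j$) or (mode 3 and $J\le j$), for each $1\le j\le n$;
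- (d) (mode 1 and $g=y$) or (mode 2 and $J\le n$), for each $g$ and $y$.

Each event in (a)–(c) is one test, all of whose outputs equal the indicator of the event. For (d) we use one test for each $g$. Its output $P_{l,\beta}$ is $1$ if the mode is 1 and $g$ is defined with $l$-th bit $\beta$, or if the mode is 2 and $J\le n$.

By (a), each mode has probability $1/5$. Write $\nu_h$ for the distribution conditioned on mode $h$. Conditions (b) and (c) say that

$$\nu_2(J>j)\le\nu_3(J>j)\le\nu_2(J=j).$$

Thus $\nu_2(J>j)\le\frac12\nu_2(J>j-1)$, and so $\nu_2(J>n)\le2^{-n}$. Condition (d) says that $\nu_1(g=y)\le\nu_2(J>n)$, which gives (7).

Conversely, given (7), draw the window, a uniform mode and $J$ independently, with $\Pr[J=j]=2^{-j}$ for $j\le n$. Then (a)–(d) hold. ∎

We next encode the circuit in an undirected graph $H$. Assume that it uses NAND gates. Introduce a variable for each input and gate, and one further variable $z$. For each gate $\gamma=\mathrm{NAND}(\gamma',\gamma'')$, impose not-all-equal constraints on $(\gamma',\gamma,z)$, $(\gamma'',\gamma,z)$ and $(\gamma',\gamma'',\gamma)$. Impose one more on $(\mathrm{ok},z,z)$. With $z=0$, the solutions are exactly the evaluations of the circuit that have $\mathrm{ok}=1$.

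The graph $H$ has three parts.

1. There is a node $\star$, and a triangle $\{\star,\xi^0,\xi^1\}$ for each variable $\xi$.
2. For each constraint $(\xi_1,\xi_2,\xi_3)$ and each $\beta\in\{0,1\}$, there is a new triangle whose $j$-th node is joined to $\xi_j^\beta$.
3. A *copy* of $\xi^\beta$ is a new node joined to $\star$ and $\xi^{1-\beta}$. Each test $i$ has its own layers $0,\dots,n$ of copies. Layer $0$ is one copy of $z^1$. Layer $l\ge1$ has a copy of $(P^i_{l,0})^0$ and a copy of $(P^i_{l,1})^0$.

Every node lies in a triangle, and no two copies are adjacent. Let $Q_{i,y}$ consist of the layer-$0$ node of test $i$ and, for each $l$, its copy of $(P^i_{l,y_l})^0$. Call a random independent set of $H$ *balanced* if it contains each node with probability $1/3$.

**Lemma 7.3.** *The SPREAD instance is positive exactly when some balanced random independent set meets every $Q_{i,y}$ with probability at least $3/5$.*

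*Proof.* A balanced set $S$ has at most one node of each triangle, and one on average. So almost surely it has exactly one. It follows that $S$ contains a copy exactly when it contains the original.

If $z^0\in S$, then $\star\notin S$, and $S$ assigns to each variable $\xi$ the value $\beta$ with $\xi^\beta\in S$. The two triangles of a constraint prevent its variables from being all $0$ or all $1$. Hence $S$ encodes an evaluation with $\mathrm{ok}=1$. Let $\nu$ be the distribution of its input, conditioned on $z^0\in S$.

The set $S$ misses $Q_{i,y}$ if $\star\in S$, and meets it if $z^1\in S$. Therefore

$$\Pr[S\cap Q_{i,y}\ne\emptyset]=\tfrac23-\tfrac13\,\nu\bigl(P^i_{1,y_1}=\dots=P^i_{n,y_n}=1\bigr).$$

This is at least $3/5$ exactly when (6) holds.

It remains to show that every $\nu$ arises in this way. Given an evaluation with $\mathrm{ok}=1$ and $z=0$, color $\star$ with 3. Color $\xi^\beta$ with 1 if $\xi=\beta$, and with 2 otherwise. Give each copy the color of its original. The three outside neighbors of a constraint triangle use both colors 1 and 2. Give color 1 to a node whose neighbor has color 2, color 2 to a node whose neighbor has color 1, and color 3 to the remaining node. This is a proper coloring. Draw the evaluation from $\nu$ and take a uniformly random color class. ∎

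*Proof of Theorem 7.1.* On an acyclic graph no node is visited twice. A $1$-tag policy is thus equivalent to a random set $S$ of inspecting nodes, with $x_v=\Pr[v\in S]$. The value is that of a zero-sum matrix game of exponential size, so the problem is in EXP.

*Construction.* Order the nodes of $H$ with the copies last, by increasing layer. Orient its $m$ edges forward. No arc leaves a copy. The graph $\mathcal G$ has the nodes of $H$, a node $r_e$ for each arc $e$, and two nodes $r$ and $f$. Its edges are:

- $u\to r_e\to v$ for each arc $e=(u,v)$;
- all edges from one layer of a test to the next, and from each last layer to $r$;
- $r\to f$, and $v\to f$ for each node $v$ of $H$.

This graph is acyclic. The entry points are the layer-$0$ copies and the nodes of $H$ that are not copies. Put $D_1=\{r\}\cup\{r_e\}_e$ and $D_2=\{f\}$. A node of $H$ with out-degree $d^+$ and in-degree $d^-$ in the oriented graph $H$ costs $(5d^++4d^-)/(2m)$. Every other node costs $6$.

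*A lower bound on the loss.* For $S\subseteq V(H)$, the walk $\omega_e=(u,r_e,v,f)$ earns

$$3-5\cdot\mathbf 1_{u\in S}-4\cdot\mathbf 1_{v\in S}+4\cdot\mathbf 1_{u,v\in S}.\tag{8}$$

Let $p^*$ play the empty walk with probability $1/2$, and each $\omega_e$ with probability $1/(2m)$. Against $p^*$, the linear terms of (8) cancel the cost of $S$. The loss is $3/2+2e(S)/m$, where $e(S)$ counts the edges of $H$ inside $S$. Adding nodes outside $H$ costs at least $6$ and lowers the adversary's payoff by at most $5$. So every set loses at least $3/2$ against $p^*$, with equality only for independent sets of $H$.

*Soundness.* Suppose that a random set $S$ loses at most $3/2$ against every walk. Then it is almost surely an independent set of $H$, and it loses exactly $3/2$ against each walk in the support of $p^*$. The empty walk gives $c\cdot x=3/2$. Hence every walk earns at most $0$, and (8) gives $5x_u+4x_v=3$ for every arc $(u,v)$.

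Each triangle is oriented as $u\to v$, $u\to w$, $v\to w$. Its three equations force $x_u=x_v=x_w=1/3$, so $S$ is balanced. The walk through $Q_{i,y}$, $r$ and $f$ earns $3-5\Pr[S\cap Q_{i,y}\ne\emptyset]\le0$. By Lemma 7.3, the SPREAD instance is positive.

*Completeness.* Take $S$ from Lemma 7.3. Its expected cost is $3/2$, so it suffices to show that no walk earns more than $0$. This is clear for walks that miss $D_1$. There are two other cases.

- The walk starts at a node $u$ that is not a copy, and moves to some $r_e$. If it stops there, it earns $1-3x_u=0$. If it continues, it earns no more than $\omega_e$, which earns $0$ by (8).
- The walk starts at a copy. It then reaches $D_1$ only after traversing some $Q_{i,y}$, where it is detected with probability $h\ge3/5$. It earns at most $\max\{1-3h,\,3-5h\}\le0$.

This proves EXP-hardness. By Lemma 4.2, the expected loss in any exact correlated equilibrium equals $\mathrm{val}_1$. It can be evaluated in time polynomial in the description of the equilibrium. The time bound follows by applying our reduction to a language in EXP that cannot be decided in time $O(2^n)$. Such a language exists by the time hierarchy theorem. ∎

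## 8. Results: Limits of Tag Propagation

### A. Length of the Tag

**Theorem 8.1.** *For every $K\ge1$, there is an instance with two nodes, $M=2K+2$, equal payoffs, $\sigma=1/2$ and $R=2$, in which every stationary $K$-tag policy $\pi$ satisfies*

$$\sup_\omega\mathcal L(\pi,\omega)\ge\mathrm{val}_\infty+85^{-(K+1)}.$$

*Proof.* Put $L=K+1$. The graph is a directed cycle on $\{v,w\}$ with entry point $v$. The destination sets alternate between $\{v\}$ and $\{w\}$. The last stage has reward $1$ and the others have reward $0$. Let $\alpha_A=\alpha_D=1$ and $c_v=c_w=L$.

The vector $x=(1/(2L),0)$ has cost $1/2$ and $u^*(x)=0$. By Proposition 5.4, $\mathrm{val}_\infty\le1/2$.

Suppose that a stationary $K$-tag policy has worst-case loss at most $1/2+\epsilon$. Put $y=L(x_v+x_w)$, where $x$ is now its load vector, and $h=1-q(2L)$. The empty walk and the full attack give

$$\tfrac12+\epsilon\ge y+(1-2h)_+=\tfrac12+(y-h)+\bigl|h-\tfrac12\bigr|.$$

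Define $G(i)=q(2i)-1+iy/L$. By Lemma 3.1, $G$ is nonnegative and nondecreasing. Since $G(L)=y-h$, we get $0\le G(i)\le\epsilon$ for $i\le L$, and $y\ge h\ge1/2-\epsilon$. In particular,

$$G(4L)\ge4y-1\ge1-4\epsilon.\tag{9}$$

By stationarity, $q(2i)=\rho Q^i\mathbf 1$ for a probability vector $\rho$ and a substochastic $K\times K$ matrix $Q$. Let $z_1,\dots,z_{L+1}$ be the eigenvalues of $Q$, with multiplicity, followed by two ones. All have modulus at most $1$. Put $G_0=G$ and

$$G_r(i)=G_{r-1}(i+1)-z_rG_{r-1}(i).$$

The Cayley–Hamilton theorem gives $G_{L+1}=0$. Also $|G_r(0)|\le2^r\epsilon$ for all $r$, and $|G_r(i+1)|\le|G_r(i)|+|G_{r+1}(i)|$ for $r\le L$. Induction on $i$ yields $|G_r(i)|\le2^r3^i\epsilon$. Together with (9), this gives $1-4\epsilon\le81^L\epsilon$, so $\epsilon\ge85^{-L}$. ∎

**Corollary 8.2.** *Consider instances with equal payoffs, $\sigma\ge1/2$ and $R\le2$. As $\epsilon\to0$, the worst-case number of tag bits that a stationary policy needs to guarantee loss at most $\mathrm{val}_\infty+\epsilon$ is $\log_2\log(1/\epsilon)\pm O(1)$.*

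*Proof.* By Theorem 6.1 and Lemma 4.2, some clock has worst-case loss at most $\mathrm{val}_\infty+4e^{-K/32}$. Theorem 8.1 shows that $K=\Omega(\log(1/\epsilon))$ is necessary. ∎

On the instances of Theorem 8.1, an exactly optimal stationary policy needs at least $M/2$ tag values, while Theorem 6.1 uses $4M$.

### B. Nash Equilibria for General Payoffs

**Theorem 8.3.** *Computing an exact Nash equilibrium of $\Gamma_\infty$ is PPAD-hard, when $M$ and the nonnegative stage payoffs are part of the input.*

*Proof.* Let $B\in[0,1]^{n\times n}$ with $n\ge3$. Take the complete directed graph on $\{1,\dots,n\}$, with every node an entry point. Put $c_i=1/2$ and $\alpha_A=\alpha_D=1$.

*Construction.* A *sweep* lists every node once. Form a *route* of $n$ blocks, each made of $m=n+2$ sweeps. In every block, sweep $i+1$ begins with node $i$, for $1\le i\le n$. Block $k$ ends with node $k$. Since $n\ge3$, we can arrange that no node occurs twice in succession. The $j$-th stage has the $j$-th node of the route as its only destination.

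Call the next-to-last step of block $k$ *checkpoint $k$*, and give it the adversary reward $w_k=1/(n+1-k)$. Put $B'_{ik}=B_{ik}+\mathbf 1_{i=k}+2k$ and $B'_{i0}=0$. Give the first step of sweep $i+1$ in block $k$ the defender penalty $B'_{ik}-B'_{i,k-1}\ge0$. All other stage payoffs are zero.

*Reduction to linear payoffs.* Take a Nash equilibrium, and let $p$ be the adversary's strategy. Merging the defender's mixture into one policy $\pi$ preserves the equilibrium, since it preserves survival probabilities and does not raise the cost. Let $x=x(\pi)$.

By Lemma 5.3, clocks approach the payoff $\bar U_D(y,p)$ for every $y\in X$ as $K\to\infty$. Hence

$$U_D(\pi,p)\ge\max_y\bar U_D(y,p)\ge\bar U_D(x,p)\ge U_D(\pi,p).$$

Equality forces $q(|\omega|)=(1-\ell(|\omega|))_+$ on every supported walk. Such a walk is a best response, so $q(|\omega|)=q(t_{k(\omega)})\ge\sigma$ by Lemma 3.2. By Lemma 3.1, $q=1-\ell>0$ along it. Since $U_A\ge u_A$ on all walks, every supported walk maximizes $u_A(x,\cdot)$.

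Near $x$, the function $\bar U_D(\cdot,p)$ equals the affine function $u_D(\cdot,p)$, so $x$ maximizes the latter. Write its $i$-th coefficient as $\gamma_i-1/2$. If $x_i=1$, then $i$ is never visited and $\gamma_i=0$, which contradicts optimality. Therefore

$$\gamma_i\le\tfrac12\ \text{ for all }i,\qquad\text{with equality if }x_i>0.\tag{10}$$

A walk that completes checkpoint 1 visits every node. By (10), such walks have total probability at most $1/2$. All other walks earn at most $0$, so $u^*(x)=0$.

*The adversary's support.* Put $s=\sum_ix_i$ and $\tau=m(n+1)s-1$. Up to checkpoint $k$, the route has weight $mks-x_k$. Following it and stopping there has linear payoff

$$\psi_k=\sum_{j\le k}w_j(1-mjs+x_j)-(mks-x_k)=x_k+\sum_{j\le k}w_j(x_j-\tau).$$

Every $\psi_k$ is at most $0$. If $\tau\le0$, this forces $x=0$ and $\tau=0$, which are incompatible. Thus $\tau>0$ and $s>0$.

Put $\psi_0=x_0=0$. If $\psi_k=0$ and $x_k=0$ for some $k\ge1$, then $\psi_{k-1}=w_k\tau+x_{k-1}>0$, a contradiction. So $\psi_k=0$ implies $x_k>0$ for $k\ge1$.

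Let $p_k$ be the probability that the last checkpoint completed is $k$, with $k=0$ if none is. A supported walk of this kind contains the route up to checkpoint $k$ as a subsequence. Its payoff is $0$, and is at most $\psi_k$ minus the weight of its other steps. Hence $\psi_k=0$, and the other steps visit only nodes of load zero. In particular, $p_k>0$ implies $x_k>0$ for $k\ge1$.

*The defender's support.* Since $s>0$, such a walk does not finish the first sweep of block $k+1$. It therefore completes exactly the penalized stages of blocks $1,\dots,k$.

At the first step of sweep $i+1$, the route's vector of visit counts is a multiple of $\mathbf 1$ plus the $i$-th unit vector. At checkpoint $k$, it is a multiple of $\mathbf 1$ minus the $k$-th unit vector. For $k\ge1$, the route's contribution to $\gamma_i$ per unit of probability is thus $B'_{ik}-\mathbf 1_{i=k}$ plus a term independent of $i$. The other steps make nonnegative contributions, and only at nodes of load zero. Hence, for some $\kappa$ independent of $i$,

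$$\gamma_i\ge\kappa+\sum_{k\ge1}B_{ik}p_k,\qquad\text{with equality if }x_i>0.$$

If $p_0=1$, then $\gamma_i=0$ wherever $x_i>0$, contradicting (10). So $(p_1,\dots,p_n)$ can be normalized to a probability vector $\hat p$. By (10), every $i$ with $x_i>0$ maximizes $(B\hat p)_i$. The support of $\hat p$ consists of such indices, so $\hat p$ is a symmetric equilibrium of $B$. ∎

## 9. Conclusions

The difficulty of computing exact coarse correlated equilibria of the multi-stage flow tracking game comes from coordinating nodes that pass no information along a flow. Under that restriction the problem is EXP-hard at two stages. A propagated counter makes it polynomial for all instances, and gives Nash equilibria for proportional payoffs.

These results assume error-free inspections, tags hidden from the adversary, and a separate tag for each flow. They do not address inspection errors or the merging of tags. The lower bound on tag length concerns stationary policies, and we leave open how many bits a secret seed can save when $M>2$.
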